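\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\Horn}{\mathsf{Horn}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Imp}{\mathsf{Imp}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\PL}{{\oplus}\mathrm{L}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\sw}{\mathrm{sw}}

\title{The exact complexity of constraint satisfaction problems\\ for reducts of homogeneous graphs}
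\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be a structure with finitely many relations, all first-order definable without parameters in a countably infinite homogeneous graph. Bodirsky, Martin, Pinsker, and Pongr\'acz proved that the constraint satisfaction problem for $\Gamma$ is in $\PP$ or $\NP$-complete. We show that this problem is either first-order definable or complete, under $\AC$ many-one reductions, for one of $\LL$, $\NL$, $\PL$, $\PP$, and $\NP$. For each of the graphs we determine which of these classes occur.

We also characterize which of these problems can be expressed in linear Datalog and which in symmetric Datalog. The criteria are those conjectured by Larose and Tesson for finite structures.
\end{abstract}

\section{Introduction}

\subsection{Constraint satisfaction problems}
Fix a structure $\Gamma$ with a finite relational signature. An instance of the \emph{constraint satisfaction problem} $\CSP(\Gamma)$ is a finite set of variables together with constraints $R(x_1,\dots,x_k)$, where $R$ is a relation of $\Gamma$. The task is to decide whether some assignment of elements of $\Gamma$ to the variables satisfies every constraint.

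For finite $\Gamma$ this problem is in $\PP$ or $\NP$-complete. This was proved by Schaefer~\cite{Sch78} for two-element domains, and by Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu17} in general. Such a dichotomy does not say which of the tractable problems can be solved in small space or in parallel. On a two-element domain the full answer is known. Allender, Bauland, Immerman, Schnoor, and Vollmer~\cite{ABISV} showed that each problem is in $\AC$ or complete for one of $\LL$, $\NL$, $\PL$, $\PP$, and $\NP$. Here $\PL$ is the class for which solving linear equations modulo~$2$ is complete.

For larger finite domains, Larose and Tesson~\cite{LT09} identified Horn clauses, linear equations, and directed reachability as sources of hardness inside $\PP$. They conjectured that a problem which can simulate neither of the first two is expressible in linear Datalog, and hence lies in $\NL$. They also conjectured that a problem which can simulate none of the three is expressible in symmetric Datalog, and hence lies in $\LL$.

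\subsection{Homogeneous graphs and their reducts}
A graph is \emph{homogeneous} if its automorphisms induce all isomorphisms between its finite induced subgraphs. By the theorem of Lachlan and Woodrow~\cite{LW80}, the countably infinite ones are, up to complementation,
\begin{itemize}
\item the random graph;
\item the Henson graphs $H_n$ for $n\geq 3$, which are universal for $K_n$-free graphs;
\item the graphs $C_n^s$ consisting of $n$ disjoint cliques of size $s$, where $n$ or $s$ equals $\omega$.
\end{itemize}
A \emph{reduct} of a graph is a relational structure on its vertex set whose relations are first-order definable in the graph without parameters. The CSP of a reduct asks whether there is a graph of the appropriate kind whose edges and equalities obey given local conditions.

Bodirsky, Martin, Pinsker, and Pongr\'acz~\cite{BMPP} proved that all these CSPs are in $\PP$ or $\NP$-complete. Their work completed earlier classifications for the edgeless graph~\cite{BK08}, for $C_\omega^\omega$~\cite{BW12}, and for the random graph~\cite{BP15}. Dichotomies of the same form have since been obtained for other base structures, including the random tournament~\cite{MP24} and a class of homogeneous hypergraphs~\cite{MNP24}.

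Less is known about the tractable side. Mottet and Pinsker~\cite{MP24} characterized solvability by Datalog over the random graph and several other structures. Wrona~\cite{Wro20} bounded the relational width of expansions of homogeneous graphs that have bounded strict width. Most recently, Dorochko and Wrona~\cite{DW26} proved that the CSP of a first-order expansion of a finitely bounded homogeneous model-complete core is first-order definable or $\LL$-hard, and they proposed identifying the problems in $\LL$ and in $\NL$ as a next step. Criteria from the finite case need not carry over to infinite structures: the criteria for Datalog already fail for reducts of $(\mathbb Q;<)$~\cite{BR22}.

\subsection{Results}
Besides the triangle $K_3$, our classification refers to three Boolean structures:
\begin{align*}
\Horn&:=(\{0,1\};\ x\wedge y\to z,\ \{0\},\ \{1\}),\\
\Lin&:=(\{0,1\};\ x+y+z\equiv 0 \bmod 2,\ \{0\},\ \{1\}),\\
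\Imp&:=(\{0,1\};\ x\to y,\ \{0\},\ \{1\}).
\end{align*}
The notion of simulation is that of a \emph{pp-construction}~\cite{BOP18}, recalled in Section~\ref{sect:pp}. Hardness and completeness always refer to $\AC$ many-one reductions.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a reduct of a countably infinite homogeneous graph, with finite signature. The first of the following cases that applies gives the complexity of $\CSP(\Gamma)$.
\begin{enumerate}
\item[(1)] $\Gamma$ pp-constructs $K_3$. Then $\CSP(\Gamma)$ is $\NP$-complete.
\item[(2)] $\Gamma$ pp-constructs $\Horn$. Then $\CSP(\Gamma)$ is $\PP$-complete.
\item[(3)] $\Gamma$ pp-constructs $\Lin$. Then $\CSP(\Gamma)$ is $\PL$-complete.
\item[(4)] $\Gamma$ pp-constructs $\Imp$. Then $\CSP(\Gamma)$ is $\NL$-complete.
\item[(5)] $\Gamma$ pp-constructs none of these. Then $\CSP(\Gamma)$ is $\LL$-complete or first-order definable.
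\end{enumerate}
\end{theorem}

The border between (1) and the other cases is the theorem of~\cite{BMPP}, which we use. The border inside (5) is of the kind established in~\cite{DW26}, and we include a short direct proof. The main new content is the upper bounds in (3), (4), and (5). Two of them come from a classification in logical terms, which needs no assumption from complexity theory.

\begin{theorem}\label{thm:datalog}
Let $\Gamma$ be a reduct of a countably infinite homogeneous graph, with finite signature.
\begin{enumerate}
\item[(1)] $\CSP(\Gamma)$ is in linear Datalog if and only if $\Gamma$ pp-constructs neither $\Horn$ nor $\Lin$.
\item[(2)] $\CSP(\Gamma)$ is in symmetric Datalog if and only if $\Gamma$ pp-constructs neither $\Imp$ nor $\Lin$.
\end{enumerate}
\end{theorem}

Thus the analogues of both conjectures of Larose and Tesson hold for these structures. The finer classification also distinguishes the base graphs from one another.

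\begin{corollary}\label{cor:table}
Let $B$ be a countably infinite homogeneous graph. The CSP of every finite signature reduct of $B$ is first-order definable or complete for a class in the corresponding row below, and each of these possibilities occurs.
\begin{center}
\upshape
\begin{tabular}{l|l}
$B$, up to complementation & classes\\ \hline
the random graph & $\LL,\ \NL,\ \PL,\ \PP,\ \NP$\\
$H_n$ for $n\geq 3$ & $\LL,\ \NL,\ \PP,\ \NP$\\
$C_2^\omega$ and $C_\omega^2$ & $\LL,\ \PL,\ \PP,\ \NP$\\
all other $C_n^s$ & $\LL,\ \PP,\ \NP$
\end{tabular}
\end{center}
\end{corollary}

\subsection{The strategy}
Several algorithms in~\cite{BP15,BMPP} first contract variables that are forced to be equal and then solve a Boolean CSP. We adopt this outline. Two obstacles prevent it from yielding the exact complexity directly.

First, one contraction may cause another, so the first phase can be the hard part. Consider the relation $\neq$ together with the ternary relation stating that its arguments are all equal or all distinct. The Boolean phase is trivial, yet the CSP turns out to be $\PP$-complete. We show that this is typical. Under mild conditions on the tuples involved, any relation in which one equality forces another pp-constructs $\Horn$. If $\Horn$ is not pp-constructed, the first phase therefore reduces to undirected reachability. Over $C_\omega^\omega$ two rounds of reachability are used, and their order depends on the reduct.

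Second, the Boolean CSP could be harder than the original one. Its variables are pairs of vertices, and two pairs cannot be identified without identifying their endpoints. For reducts of the Henson graphs and the random graph that pp-define edges and non-edges, we prove an alternative. Either the reduct can copy adjacency from any pair to any other pair, and then it simulates the entire Boolean CSP, or the Boolean phase is first-order definable.

\subsection{Overview}
Section~\ref{sect:prelims} contains definitions, two lemmas on reductions, and the results we quote. Section~\ref{sect:equalities} studies forced equalities. The Henson graphs and the random graph are treated in Section~\ref{sect:generic}, and the equivalence relations in Section~\ref{sect:equiv}. Section~\ref{sect:summary} assembles the proofs of the results above, and Section~\ref{sect:outlook} lists open questions.

\section{Preliminaries}\label{sect:prelims}

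\subsection{General notational conventions}
Throughout, $B=(V;E)$ is a countably infinite homogeneous graph, and $N(x,y)$ stands for $x\neq y\wedge\neg E(x,y)$. A graph and its complement have the same reducts. We therefore assume that $B$ is the random graph, a Henson graph, the edgeless graph, or $C_n^s$ with $n,s\geq 2$. In the last case $x\sim y$ stands for $x=y\vee E(x,y)$, and \emph{class} means an equivalence class of $\sim$.

Two tuples lie in the same orbit of $\Aut(B)$ if and only if they have the same equalities and edges. The relations of reducts are the unions of such orbits. The finite induced subgraphs of a Henson graph or of the random graph are closed under \emph{free amalgamation}, that is, under gluing two graphs along a common induced subgraph without adding edges.

A \emph{solution} of a formula is a satisfying assignment of its free variables. We view instances of $\CSP(\Gamma)$ as finite structures, and call $\CSP(\Gamma)$ \emph{first-order definable} if a first-order sentence defines the satisfiable ones. Instances contain equality constraints only if equality is a relation of $\Gamma$. To allow them always, as in~\cite{BMPP}, add equality to $\Gamma$.

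\subsection{Primitive positive constructions}\label{sect:pp}
A \emph{pp-formula} is built from atomic formulas, including equalities, by conjunction and existential quantification. A \emph{polymorphism} of $\Gamma$ is a homomorphism $\Gamma^k\to\Gamma$. Polymorphisms preserve all pp-definable relations. A \emph{pp-power} of $\Gamma$ is a structure on the $d$-tuples of $\Gamma$, for some $d$, whose relations are pp-definable in $\Gamma$. We say that $\Gamma$ \emph{pp-constructs} $\Delta$ if some pp-power of $\Gamma$ is homomorphically equivalent to $\Delta$. This relation is transitive, and $K_3$ pp-constructs every finite structure~\cite{BOP18}. Clearly $\Horn$ pp-constructs $\Imp$.

A finite or $\omega$-categorical structure is a \emph{model-complete core} if each of its endomorphisms agrees on each finite set with an automorphism. In such a structure all orbits of tuples are pp-definable~\cite{Bod07}, and the structure pp-constructs its expansions by finitely many constants~\cite{BOP18}.

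A relation is \emph{irredundant} if it is non-empty and no two of its coordinates agree in all of its tuples. Eliminating equalities by substitution shows that an irredundant pp-definable relation has a pp-definition without equality. In general, equalities in pp-definitions only give logarithmic space reductions, a difficulty discussed in~\cite{ABISV,LT09}. For our four structures it can be avoided.

\begin{lemma}\label{lem:hard}
If a finite signature structure $\Gamma$ pp-constructs $K_3$, $\Horn$, $\Lin$, or $\Imp$, then $\CSP(\Gamma)$ is hard for $\NP$, $\PP$, $\PL$, or $\NL$, respectively.
\end{lemma}
\begin{proof}
Let $T$ be the structure in question. Its CSP is complete for the stated class (see~\cite{ABISV,LT09}). Let $a\mapsto t^a$ be a homomorphism from $T$ to a $d$-dimensional pp-power of $\Gamma$ that is homomorphically equivalent to $T$. The usual reduction replaces each variable $x$ by variables $(x,1),\dots,(x,d)$ and each constraint by its defining formula. We may assume that the equalities in these formulas involve only free variables. We must remove them without computing connected components.

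If some variable carries both unary constraints, output a fixed unsatisfiable instance. Otherwise let $A_x=\{a\}$ if $x$ carries the constraint $\{a\}$, and let $A_x$ be the domain of $T$ if it carries none. Let $g_{x,i}$ be the function $a\mapsto t^a_i$ on $A_x$. If $g_{x,i}$ is constant with value $c$, rename $(x,i)$ to a variable $z_c$ that does not depend on $x$. Otherwise rename it to $(x,g_{x,i})$. This can be done in $\AC$. The renaming only identifies variables, and for every solution $s$ of the given instance it is compatible with the assignment $(x,i)\mapsto t_i^{s(x)}$. Hence the reduction remains correct.

All equalities have now become trivial. An equality between positions $i,j$ of the same argument $x$ gives $g_{x,i}=g_{x,j}$. An equality between positions $i,j$ of different arguments gives $t_i^a=t_j^b$ for all $(a,b)$ in a binary projection of a relation of $T$. Each such projection is a connected bipartite graph on two copies of the domain of $T$. So both functions are constant, with the same value.
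\end{proof}

\subsection{Linear and symmetric Datalog}
A Datalog program is \emph{linear} if the body of each rule contains at most one atom with a derived predicate~\cite{Dal05}. It is \emph{symmetric} if, in addition, exchanging such an atom with the head always gives a rule of the program~\cite{ELT07}. Variables that occur only in a head range over the whole input. A query is \emph{linear} or \emph{symmetric} if a predicate of such a program computes it. We say that $\CSP(\Gamma)$ is \emph{in} one of these languages if a program of that kind defines the unsatisfiable instances. This places $\CSP(\Gamma)$ in $\NL$ or, respectively, in $\LL$~\cite{Dal05,ELT07,Rei08}.

A \emph{symmetric translation} from $\CSP(\Gamma)$ to $\CSP(\Delta)$ is a many-one reduction of the following form. The new variables are tuples of old variables with one of finitely many tags, the tag determining the length. The new constraints are defined by symmetric queries. Such a reduction is computable in logarithmic space. The ideas behind the next lemma are known; compare~\cite{LT09,Kaz18,DO24}.

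\begin{lemma}\label{lem:datalog}
\begin{enumerate}
\item[(1)] Substituting symmetric queries for the input relations of a symmetric (linear) query gives a symmetric (linear) query. In particular, symmetric queries are closed under $\wedge$, $\vee$, $\exists$, and under passing to the generated equivalence relation.
\item[(2)] If $\CSP(\Gamma)$ has a symmetric translation to a CSP in symmetric (linear) Datalog, then it is itself in symmetric (linear) Datalog.
\item[(3)] If $\Gamma$ pp-constructs $\Delta$, and both have finite signatures, then $\CSP(\Delta)$ has a symmetric translation to $\CSP(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A linear program computes reachability from a source in a digraph. Its other vertices are the possible derived facts, and its arcs are the instances of rules whose input atoms hold. For a symmetric program the orientation is irrelevant. Consider a rule of the outer program with variables $\bar w$ and input atoms $Q_1,\dots,Q_m$. Replace its arc by $m$ networks in series. The $i$-th is a private copy of the program for $Q_i$, entered at its source and left at the fact $Q_i$. Its source becomes a new predicate, and all its predicates receive $\bar w$ as additional arguments. For each value of $\bar w$, the series meets the rest of the digraph only at its ends, and it can be crossed exactly when all $Q_i$ hold. In the symmetric case, add the reverse of each new rule that has a derived atom in its body.

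(2) Split each predicate according to the tags of its arguments, and apply (1).

(3) Replace variables by tuples and constraints by their defining formulas. All resulting variables are tagged tuples of old ones. Compute the equivalence relation generated by the equalities, close the other constraints under it, and drop the equalities.
\end{proof}

\subsection{Boolean structures}
It is convenient to have a name for the conclusion we are aiming at.

\begin{definition}
A finite signature structure $\Gamma$ is \emph{tame} if one of the following holds.
\begin{enumerate}
\item[(T1)] $\CSP(\Gamma)$ is in symmetric Datalog.
\item[(T2)] $\Gamma$ pp-constructs $\Imp$, and $\CSP(\Gamma)$ is in linear Datalog.
\item[(T3)] $\Gamma$ pp-constructs $\Lin$, and $\CSP(\Gamma)$ is in $\PL$.
\end{enumerate}
\end{definition}

Suppose that $\Gamma$ pp-constructs $\Delta$ and that $\CSP(\Gamma)$ has a symmetric translation to $\CSP(\Delta)$. By Lemma~\ref{lem:datalog}, each of (T1)--(T3) then passes from $\Delta$ to $\Gamma$. We use this together with the following form of the Boolean classification, which rests on Post's lattice~\cite{Pos41}.

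\begin{theorem}[from \cite{ABISV,LT09}]\label{thm:boolean}
Let $\Delta$ be a finite signature structure on $\{0,1\}$ that does not pp-construct $\Horn$. Then $\Delta$ is tame. If it is preserved by $x\wedge y$, it satisfies (T1) or (T2). If it is preserved by $x+y+z$ modulo $2$, it satisfies (T1) or (T3).
\end{theorem}

\begin{theorem}[from \cite{AC89,FV99,ELT08}; see also \cite{LT09}]\label{thm:inexpr}
Neither $\CSP(\Horn)$ nor $\CSP(\Lin)$ is in linear Datalog, and $\CSP(\Imp)$ is not in symmetric Datalog.
\end{theorem}

\subsection{Cores and polymorphisms of reducts}
Call a reduct of $B$ \emph{standard} if its endomorphisms are exactly the self-embeddings of $B$. A standard reduct is a model-complete core in which $N$, and $E$ if it is non-empty, are pp-definable.

For the random graph, three closed groups lie strictly between $\Aut(B)$ and the full symmetric group~\cite{Tho91}. The group $G_-$ consists of the permutations that preserve $E$ and $N$ or exchange them. Define the \emph{parity} of a three-element set as the parity of its number of edges. The group $G_\sw$ consists of the permutations that preserve all parities, and $G_{-,\sw}$ of those that preserve all or reverse all parities. Every parity-preserving bijection between finite sets extends to an element of $G_\sw$.

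We quote the earlier classifications in the following form.

\begin{theorem}[from \cite{BK08,BW12,BP14,BP15,BMPP}]\label{thm:known}
Let $\Gamma$ be a reduct of $B$ that does not pp-construct $K_3$.
\begin{enumerate}
\item[(1)] If the signature is finite, then $\CSP(\Gamma)$ is in $\PP$.
\item[(2)] $\Gamma$ is standard, or it has an endomorphism whose image is a clique or an independent set, or $B$ is the random graph and $\Gamma$ is a model-complete core with automorphism group $G_-$, $G_\sw$, or $G_{-,\sw}$.
\item[(3)] If $\Gamma$ is standard, then one of the following holds.
\begin{enumerate}
\item[(a)] $B$ is edgeless or the random graph, and $\Gamma$ has an injective binary polymorphism.
\item[(b)] $B$ is a Henson graph or $C_\omega^2$, and $\Gamma$ has an injective binary polymorphism $f$ such that $E(f(x,y),f(x',y'))$ is equivalent to $E(x,x')\wedge E(y,y')$.
\item[(c)] $B=C_2^\omega$, the relation $\sim$ is pp-definable, and $\Gamma$ has an injective ternary polymorphism $h$ that acts on the two classes as $x+y+z$ modulo $2$.
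\item[(d)] $B=C_\omega^2$, the relation $\sim$ is pp-definable, and $\Gamma$ has a ternary polymorphism $h$ with the following property. We have $h(\bar x)\sim h(\bar y)$ if and only if $x_i\sim y_i$ for all $i$, and in that case $h(\bar x)\neq h(\bar y)$ if and only if $x_i\neq y_i$ for an odd number of $i$.
\item[(e)] $B=C_\omega^\omega$, and $\sim$ is pp-definable.
\end{enumerate}
\end{enumerate}
\end{theorem}

For the Henson graphs and the equivalence relations, see in particular Propositions~3.1 and~6.1 and Theorems~5.1 and~8.1--8.3 of~\cite{BMPP}. We need infinite signatures only for the edgeless graph.

\section{Forced equalities}\label{sect:equalities}

We first show how to simulate Horn clauses when one equality forces another. We then deduce that, in the absence of $\Horn$, undirected reachability finds all forced equalities for four of the base graphs. For the edgeless graph, the distinction at work is that between negative and general Horn relations studied in~\cite{BCP10}.

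\subsection{From a conditional equality to Horn clauses}
The relation $Q$ below may impose arbitrary further conditions on its arguments. Most of the proof serves to get rid of them.

\begin{proposition}\label{prop:horn}
Let $\Gamma$ be a standard reduct of $B$, and let $Q$ be a pp-definable relation such that $Q(x,x,u,v)$ is satisfiable and implies $u=v$. Suppose that $(a,b,p,q)\in Q$, where $a\neq b$ and $q\notin\{a,b,p\}$. Then $\Gamma$ pp-constructs $\Horn$ in each of the following cases.
\begin{enumerate}
\item[(i)] $B$ is edgeless or the random graph.
\item[(ii)] $B$ is a Henson graph and $N(a,b)$.
\item[(iii)] $B$ is $C_2^\omega$ or $C_\omega^\omega$, and $a\sim b$.
\item[(iv)] $B=C_\omega^2$, $N(a,b)$, and $q$ is equivalent to none of $a,b,p$.
\end{enumerate}
\end{proposition}
\begin{proof}
We view $4$-ary relations as binary relations on $V^2$. A pair is \emph{diagonal} if its entries are equal. Call $S$ \emph{sound} if $S(X,Y)$ with $X$ diagonal implies that $Y$ is diagonal. Define
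\[
S^+(X,(v,v')) \;:\Longleftrightarrow\; \exists u\,\big(S(X,(u,v))\wedge S(X,(u,v'))\big).
\]
Soundness is preserved by this operation and by composition. Hence the pp-definable relations $R:=Q^+\circ Q^+$ and $T:=R^+\circ R^+$ are sound. Let $P\in\{E,N\}$ contain $(a,b)$. In each of the four cases there is an infinite set $I\subseteq V$ whose elements are pairwise related by $P$.

\smallskip\noindent\textbf{Claim 1.} \emph{$R$ contains all constant $4$-tuples and all injective $4$-tuples over $I$.}

The relation $Q^+$ contains some tuple $(c,c,d,d)$. An automorphism exchanges $c$ and $d$, so it also contains $(d,d,c,c)$. Thus $R$ contains one constant tuple, and hence all.

Choose $q'$ with $P(q,q')$ such that $(a,b,p,q')$ is in the orbit of $(a,b,p,q)$. Then the injective tuple $(a,b,q,q')$ lies in $Q^+$. Next choose $a',b'$ such that $(q,q',a',b')$ is in the orbit of $(a,b,q,q')$ and $a,b,a',b'$ are pairwise related by $P$. Both choices are possible. In the random graph there is no restriction on adjacency, and in (ii) both choices are free amalgams. In (iii), take a new element $q'$ in the class of $q$ and new elements $a',b'$ in the class of $a$. In (iv) and in the edgeless graph, take new vertices adjacent to none of the others. Now $(a,b,a',b')\in R$, and Claim~1 follows by homogeneity.

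\smallskip\noindent\textbf{Claim 2.} \emph{$T(X,X)$ holds for diagonal $X$, and $T(X,Y)$ holds for all $X,Y\in I^2$ with $X$ not diagonal.}

The first statement holds because $R$ contains the constant tuples. If $X\in I^2$ is not diagonal and $Y\in I^2$ has no entry in common with $X$, then any new $u\in I$ witnesses $R^+(X,Y)$. For arbitrary $Y\in I^2$, pass through a non-diagonal pair in $I^2$ that is disjoint from both $X$ and $Y$. This proves Claim~2.

\smallskip
Transitivity of equality now provides the conjunction. Set
\[
A(X,Y,Z)\;:\Longleftrightarrow\;\exists u,v,w\,\big(T(X,(u,v))\wedge T(Y,(v,w))\wedge T((u,w),Z)\big),
\]
and consider the pp-power on $V^2$ with the relations $A$, $P$, and the diagonal. Since $T$ is sound, sending diagonal pairs to $1$ and all other pairs to $0$ is a homomorphism to $\Horn$.

Conversely, fix distinct $c,c_1,c_2\in I$, and send $1$ to $(c,c)$ and $0$ to $(c_1,c_2)$. Let $(X,Y,Z)$ be the image of a triple satisfying $x\wedge y\to z$. Put $v=c$. Put $u=c$ if $X$ is diagonal and $u=c_1$ otherwise. Put $w=c$ if $Y$ is diagonal and $w=c_2$ otherwise. The first two conjuncts of $A$ hold by Claim~2. So does the third, because either $u\neq w$ or $(u,w)=(c,c)=Z$.
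\end{proof}

For the example from the introduction, let $Q(x,y,u,v)$ state that $u=x$ and that $x,y,v$ are all equal or all distinct. The proposition gives $\PP$-hardness. The problem is in $\PP$ by~\cite{BK08}, since binary injections preserve its relations.

\subsection{Injective solutions}\label{sect:inj}
In this subsection, $B$ is the edgeless graph, a Henson graph, the random graph, or $C_2^\omega$, and $\Gamma$ is a standard reduct of $B$ that does not pp-construct $\Horn$. By Theorem~\ref{thm:known}, $\Gamma$ has an injective binary polymorphism $f$. For a Henson graph we take $f$ as in (b). For $C_2^\omega$ we take $f(x,y):=h(x,y,y)$ with $h$ as in (c), so that $f(x,y)\sim x$.

Applying $f$ repeatedly shows that a satisfiable pp-formula has an injective solution unless it implies an equality between two distinct free variables. In particular, every irredundant pp-definable relation contains an injective tuple.

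\begin{lemma}\label{lem:injective}
Every satisfiable conjunction of constraints whose relations are irredundant and pp-definable in $\Gamma$ has an injective solution.
\end{lemma}
\begin{proof}
Replace all occurrences of variables by pairwise distinct variables. The result implies no equality between distinct variables: within a constraint this is irredundancy, and between constraints it follows from the transitivity of $\Aut(B)$. So it has an injective solution.

Now recover the original conjunction by identifying two variables at a time. All intermediate formulas are satisfiable. If the lemma fails, one of them, say $\psi$, has an injective solution $s$, while the next one, obtained by identifying $x$ and $y$, has none. Then $\psi\wedge x=y$ implies $u=v$ for distinct variables $u,v$ with $\{u,v\}\neq\{x,y\}$. We may assume $v\notin\{x,y\}$.

Let $t$ be a solution of $\psi\wedge x=y$. Then $r:=f(t,s)$ is an injective solution of $\psi$. For a Henson graph we have $N(r(x),r(y))$, and for $C_2^\omega$ we have $r(x)\sim r(y)$. Proposition~\ref{prop:horn} therefore applies to the set of values taken by $(x,y,u,v)$ in solutions of $\psi$. This contradicts the assumption on $\Gamma$.
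\end{proof}

Suppose now that the signature of $\Gamma$ is finite. For a relation $R$ of $\Gamma$ and a partition $\pi$ of its coordinates, let $R_\pi$ be the relation obtained from $R(z_1,\dots,z_k)$ by identifying the variables within each block. Let $\Gamma^\flat$ be the structure formed by those $R_\pi$ that are empty or irredundant.

Given an instance $\Phi$ of $\CSP(\Gamma)$, let $\approx$ be the least equivalence relation on its variables such that $x_i\approx x_j$ whenever $R(\bar x)$ is a constraint, $R$ is non-empty, and the coordinates $i,j$ agree throughout $R$. We define an instance $\Phi^\flat$ of $\CSP(\Gamma^\flat)$ on the same variables. For each relation $R_\pi$ of $\Gamma^\flat$, it contains $R_\pi(\bar y)$ whenever $\Phi$ has a constraint $R(\bar x)$ such that $x_i\approx y_J$ for all blocks $J$ of $\pi$ and all $i\in J$.

\begin{lemma}\label{lem:flat}
The instance $\Phi^\flat$ is defined in $\Phi$ by symmetric queries. It is defined by first-order formulas if all non-empty relations of $\Gamma$ are irredundant. Every solution of $\Phi$ solves $\Phi^\flat$. Conversely, $\Phi$ is satisfiable if the constraints of $\Phi^\flat$ without repeated variables have a common solution.
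\end{lemma}
\begin{proof}
The statements on definability follow from Lemma~\ref{lem:datalog} and the definition of $\approx$. Solutions of $\Phi$ are constant on the classes of $\approx$, so they solve $\Phi^\flat$.

For the converse, choose a representative of each class of $\approx$, and give every variable the value of its representative. Let $R(\bar x)$ be a constraint of $\Phi$, and let $\pi$ be the partition induced by $\approx$ on $\bar x$. If $R_\pi$ is non-empty, it arises by identifying variables in an irredundant relation, namely $R$ with its duplicate coordinates removed. It is then irredundant by Lemma~\ref{lem:injective}. So $R_\pi$ belongs to $\Gamma^\flat$ in any case, and $\Phi^\flat$ imposes it on the distinct representatives of $\bar x$. Hence $R(\bar x)$ is satisfied.
\end{proof}

\section{CSPs over the Henson graphs and the random graph}\label{sect:generic}

In Sections~\ref{sect:bool} and~\ref{sect:copy}, $B$ is a Henson graph or the random graph, and $\Gamma$ is a standard reduct with finite signature that does not pp-construct $\Horn$. The relation $\neq$ is pp-definable, by $\exists z\,(E(x,z)\wedge N(y,z))$.

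\subsection{The Boolean instance}\label{sect:bool}
The \emph{value} of a pair of distinct vertices is $1$ if it is an edge and $0$ otherwise. For a relation $R$ of arity $k\geq 2$, let $\beta(R)\subseteq\{0,1\}^{\binom k2}$ consist of the vectors of values of its injective tuples. This encoding is taken from~\cite{BP15}. A Datalog program cannot test whether two variables are distinct, so we have to apply it also to constraints with repeated variables.

Let $\Phi$ be an instance of $\CSP(\Gamma)$ with variable set $W$. If $B=H_n$, first add to $\Phi^\flat$ the trivial constraint $V^n(\bar x)$ for every $\bar x\in W^n$. Note that $\beta(V^n)$ excludes exactly the clique. The Boolean instance $\Phi^\beta$ has variable set $W^2$ and the following constraints:
\begin{itemize}
\item $(x,y)=(y,x)$ for all $x,y\in W$;
\item $\beta(R)\big((x_i,x_j)_{i<j}\big)$ for each constraint $R(\bar x)$ of $\Phi^\flat$ of arity at least two;
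\item the empty unary constraint on $(x,x)$ for each empty unary constraint on $x$ in $\Phi^\flat$.
\end{itemize}
Let $\Delta$ be the Boolean structure formed by the finitely many relations that can occur here.

\begin{lemma}\label{lem:beta}
The map $\Phi\mapsto\Phi^\beta$ is a symmetric translation from $\CSP(\Gamma)$ to $\CSP(\Delta)$.
\end{lemma}
\begin{proof}
Definability follows from Lemmas~\ref{lem:datalog} and~\ref{lem:flat}. The off-diagonal values of a solution of $\Phi^\beta$ define a graph on $W$, which is $K_n$-free if $B=H_n$. An embedding of this graph into $B$ satisfies all constraints of $\Phi^\flat$ without repeated variables. So $\Phi$ is satisfiable by Lemma~\ref{lem:flat}.

Conversely, suppose that $\Phi$, and hence $\Phi^\flat$, is satisfiable. Let $k\geq2$ bound the arities, and let $m$ be large. On the variables $W\times\{1,\dots,m\}$ impose $R((x_1,j_1),\dots,(x_r,j_r))$ for all constraints $R(x_1,\dots,x_r)$ of $\Phi^\flat$ and all $j_1,\dots,j_r$. This instance maps homomorphically to $\Phi^\flat$, so it is satisfiable. By Lemma~\ref{lem:injective} it has an injective solution.

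Apply Ramsey's theorem and its bipartite version repeatedly to this solution. For $m$ large enough, we obtain $k$-element sets $J_x\subseteq\{x\}\times\{1,\dots,m\}$ such that, for all $x,y\in W$ including $x=y$, all pairs of distinct elements in $J_x\times J_y$ have the same value. Assign this value to $(x,y)$. For every constraint $R(\bar x)$ we can choose pairwise distinct elements of $J_{x_1},\dots,J_{x_r}$, and these witness the constraint $\beta(R)$.
\end{proof}

\subsection{Copying an edge}\label{sect:copy}
Let $\Same:=(E\times E)\cup(N\times N)$. For $\varepsilon\in\{0,1\}$, call a Boolean relation \emph{$\varepsilon$-closed} if it is preserved by resetting to $\varepsilon$ any coordinate on which it is not constant.

The links in the next proof are a variant of the implications used in~\cite{Wro20,DW26}. In~\cite{DW26}, implications are composed to obtain some equivalence relation and thus $\LL$-hardness. We need the specific relation $\Same$.

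\begin{lemma}\label{lem:same}
Either $\Same$ is pp-definable in $\Gamma$, or there is $\varepsilon\in\{0,1\}$ such that $\beta(R)$ is $\varepsilon$-closed for every pp-definable $R$.
\end{lemma}
\begin{proof}
A \emph{$(\delta,\varepsilon)$-link} is a pp-definable relation consisting of injective tuples, together with two different unordered pairs of coordinates, called the input and the output. We require that their values can be $(\delta,\varepsilon)$ and can be $(1-\delta,1-\varepsilon)$, but cannot be $(\delta,1-\varepsilon)$.

Suppose that $\beta(R)$ is not $(1-\varepsilon)$-closed. Then there are $t\in\beta(R)$ and a non-constant coordinate $Y$ such that $t_Y=\varepsilon$ and changing $t_Y$ leads out of $\beta(R)$. Start with the injective tuples of $R$. Using $E$ and $N$, fix the coordinates other than $Y$ to their values in $t$, one at a time. At the start $Y$ can take the value $1-\varepsilon$, and at the end it cannot. Let $X$ be the coordinate at which this changes. The relation just before $X$ is fixed is a $(t_X,\varepsilon)$-link with input $X$ and output $Y$.

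A $(\delta,\varepsilon)$-link and an $(\varepsilon,\zeta)$-link can be concatenated. Take them on disjoint variables, identify the output of the first with the input of the second, and require all remaining variables to be distinct. By free amalgamation, this gives a $(\delta,\zeta)$-link. The first input and the second output each contain at most one variable of the identified pair. Since $E$ and $N$ are symmetric, the identification can be made in either orientation, and we choose one for which the new input and output are disjoint.

Assume that the second alternative of the lemma fails. Then we have a $(\delta,1)$-link and a $(\delta',0)$-link. If $\delta=1$ or $\delta'=0$, concatenate the corresponding link with itself. Otherwise concatenate the two links. In each case we obtain an $(\varepsilon,\varepsilon)$-link with disjoint input and output, for some $\varepsilon$. Let $S$ be its projection to these four coordinates, viewed as a binary relation on pairs of distinct vertices.

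For each of the two values, $S$ relates two disjoint pairs having that value. By free amalgamation, $S^2$ relates any two disjoint pairs of equal value with no edges between them. Given arbitrary pairs $X,Z$ of equal value, there is a pair of that value which is disjoint from both and has no edges to either. Hence $\Same\subseteq S^4$. On the other hand, if $S^4(X,Z)$ holds and $X$ has value $\varepsilon$, then so does $Z$. Therefore $S^4(X,Z)\wedge S^4(Z,X)$ defines $\Same$.
\end{proof}

\begin{proposition}\label{prop:generic}
$\Gamma$ is tame, and if $B$ is a Henson graph, then it satisfies (T1) or (T2). If $\Same$ is not pp-definable and all non-empty relations of $\Gamma$ are irredundant, then $\CSP(\Gamma)$ is first-order definable.
\end{proposition}
\begin{proof}
Suppose that $\Same$ is pp-definable. Under the map sending a pair of distinct vertices to its value, the preimage of equality is $\Same$, and the preimage of $\beta(R)$ is defined by
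\[
\exists\bar z\,\Big(R(\bar z)\wedge\bigwedge_{i<j}\Same\big(X_{ij},(z_i,z_j)\big)\Big).
\]
So $\Gamma$ pp-constructs $\Delta$, and consequently $\Delta$ does not pp-construct $\Horn$. If $B$ is a Henson graph, the polymorphism $f$ shows that $\Delta$ is preserved by $x\wedge y$. The assertion follows from Theorem~\ref{thm:boolean} and Lemma~\ref{lem:beta}.

Otherwise take $\varepsilon$ from Lemma~\ref{lem:same}. Call a variable $(x,y)$ of $\Phi^\beta$ \emph{forced} if $(x,y)$ or $(y,x)$ occurs in a constraint $\beta(R)$ at a coordinate that is constantly $1-\varepsilon$. Reject if there is an empty constraint, or if the relation of some constraint $\beta(R)$ has no tuple with the value $1-\varepsilon$ at all coordinates holding forced variables. Rejection is clearly justified. If we do not reject, give the forced variables the value $1-\varepsilon$ and all others the value $\varepsilon$. This is a solution because the relations $\beta(R)$ are $\varepsilon$-closed.

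The condition for rejection is an existential positive sentence about $\Phi^\flat$. Lemmas~\ref{lem:datalog} and~\ref{lem:flat} now give both (T1) and the last assertion.
\end{proof}

\subsection{The larger automorphism groups}
The three exceptional groups over the random graph need no separate analysis, because three constants recover the edge relation up to homomorphic equivalence.

\begin{lemma}\label{lem:switch}
Let $\Gamma$ be a finite signature reduct of the random graph which is a model-complete core with automorphism group $G\in\{G_-,G_\sw,G_{-,\sw}\}$. Then $\Gamma$ pp-constructs the standard reduct $(\Gamma,E,N)$, and $\CSP(\Gamma,E,N)$ has an $\AC$ reduction to $\CSP(\Gamma)$.
\end{lemma}
\begin{proof}
Fix distinct vertices $a,b,c$. Let $U$ be the set of other vertices that are adjacent to none of them. It induces a copy of $B$. Let $G_0$ be the pointwise stabilizer of $a,b,c$ in $G$. All edges in $U$ lie in one orbit $E^*$ of $G_0$, and all non-edges in $U$ lie in one orbit $N^*$. These orbits are pp-definable in $(\Gamma,a,b,c)$. An isomorphism from $B$ onto $U$ is a homomorphism from $(\Gamma,E,N)$ to $(\Gamma,E^*,N^*)$.

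We need a homomorphism in the other direction. If $G=G_-$, then $G_0\subseteq\Aut(B)$, and the identity will do. Otherwise $G_0$ preserves the parity of $\{a,b,c\}$, and hence all parities. Define a graph $E'$ on $V$ in which $c$ is isolated and distinct $x,y\neq c$ are adjacent if and only if $\{c,x,y\}$ is odd. This graph is preserved by $G_0$, agrees with $E$ on $U$, and has the same parities as $E$. An embedding of $(V;E')$ into $B$ therefore maps $E^*$ into $E$ and $N^*$ into $N$. It preserves the relations of $\Gamma$, since on every finite set it agrees with an element of $G_\sw\subseteq G$.

For the reduction, introduce three new variables standing for $a,b,c$. Replace each constraint $E(x,y)$ by the condition that these three variables, followed by $x,y$, lie in the $G$-orbit of $\{(a,b,c)\}\times E^*$, and treat $N$ in the same way. These two orbits are irredundant, so they have pp-definitions without equality. If either occurs, every solution can be moved by $G$ to one giving the new variables the values $a,b,c$. Correctness thus follows from the homomorphic equivalence.
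\end{proof}

\section{CSPs over homogeneous equivalence relations}\label{sect:equiv}

In this section $B$ is the edgeless graph, $C_2^\omega$, $C_\omega^\omega$, or $C_\omega^2$. As before, $\Gamma$ is a standard reduct with finite signature that does not pp-construct $\Horn$.

\subsection{Equality, and two infinite classes}

\begin{proposition}\label{prop:two}
If $B$ is edgeless, then $\Gamma$ satisfies (T1), and $\CSP(\Gamma)$ is first-order definable provided that all non-empty relations of $\Gamma$ are irredundant. If $B=C_2^\omega$, then $\Gamma$ satisfies (T1) or (T3).
\end{proposition}
\begin{proof}
Over the edgeless graph, each non-empty relation of $\Gamma^\flat$ contains all injective tuples. By Lemma~\ref{lem:flat}, an instance $\Phi$ is unsatisfiable exactly when $\Phi^\flat$ has an empty constraint. This proves the first statement.

Over $C_2^\omega$, let $\Delta$ be the image of $\Gamma^\flat$ on the two classes. It is pp-constructed by $\Gamma$ and preserved by $x+y+z$. If $\Phi$ is satisfiable, then $\Phi^\flat$ is satisfiable in $\Delta$. Conversely, lift a solution of $\Phi^\flat$ in $\Delta$ to an injective assignment $s$ in $V$. Let $R(\bar x)$ be a constraint of $\Phi^\flat$ without repeated variables. Choose $t\in R$ with entries in the same classes as those of $s(\bar x)$, and choose an injective $t'\in R$. With $f$ from Section~\ref{sect:inj}, the tuple $f(t,t')\in R$ lies in the orbit of $s(\bar x)$. So $\Phi$ is satisfiable by Lemma~\ref{lem:flat}. We have obtained a symmetric translation to $\CSP(\Delta)$, and Theorem~\ref{thm:boolean} applies.
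\end{proof}

\subsection{Infinitely many classes: the quotient}
Suppose that $B$ is $C_\omega^\omega$ or $C_\omega^2$ and that $\sim$ is pp-definable. Let $\Gamma/{\sim}$ be the structure on the set of classes formed by the images of all pp-definable relations. It is pp-constructed by $\Gamma$. Since the image of $N$ is $\neq$, it is a standard reduct of the edgeless graph.

The \emph{class pattern} of a tuple $t$ is the equivalence relation $\{(i,j)\mid t_i\sim t_j\}$. An equivalence relation on the coordinates of a relation $R$ is \emph{admissible} for $R$ if it contains every pair that lies in the class patterns of all tuples of $R$.

\begin{lemma}\label{lem:pattern}
Let $R$ be pp-definable, and let $\pi$ be admissible for $R$. If the class pattern of some tuple of $R$ contains $\pi$, then the class pattern of some tuple of $R$ equals $\pi$.
\end{lemma}
\begin{proof}
Remove the duplicate coordinates from the image of $R$ in $\Gamma/{\sim}$. The result is irredundant. Form a constraint with this relation, using one variable for each block of $\pi$. It is satisfiable, so it has an injective solution by Lemma~\ref{lem:injective}.
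\end{proof}

\subsection{Infinitely many infinite classes}
Let $B=C_\omega^\omega$. In this subsection, an \emph{atom} is a formula $x=y$ or $x\sim y$. A solution of a formula is \emph{least} if every atom that it satisfies is implied by the formula. The next lemma reflects the Horn description of the tractable cases by Bodirsky and Wrona~\cite{BW12}. We prove it in the form we need.

\begin{lemma}\label{lem:least}
Every satisfiable pp-formula over $\Gamma$ has a least solution.
\end{lemma}
\begin{proof}
Fix a class $C$, and let $\Gamma_C$ consist of the restrictions to $C$ of all pp-definable relations. This is a standard reduct of the edgeless graph. It is pp-constructed by $\Gamma$, because $C$ is pp-definable from a constant. By Theorem~\ref{thm:known}, both $\Gamma_C$ and $\Gamma/{\sim}$ have injective binary polymorphisms.

Call an atom \emph{open} for $\psi$ if $\psi$ does not imply it and, in case the atom is $x=y$, $\psi$ does imply $x\sim y$. It suffices to show that no pp-formula implies the disjunction of two of its open atoms. Indeed, we can then negate the open atoms one after another, using $N$ and $E$. The remaining ones stay open, and every solution of the final formula is a least solution of $\psi$.

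For two atoms with the symbol $\sim$, the polymorphism of $\Gamma/{\sim}$ gives the assertion. Suppose that $\psi$ implies $x=y\vee A(u,v)$, where both atoms are open. Take two copies $\psi_1,\psi_2$ of $\psi$ on disjoint variables, and put
\[
\chi:=\psi_1\wedge\psi_2\wedge y_1=y_2\wedge E(x_1,x_2).
\]
Then $\chi$ implies $A(u_1,v_1)\vee A(u_2,v_2)$. It implies neither disjunct. To see this, take a solution $s$ of $\psi$ that violates $A(u,v)$, so that $s(x)=s(y)$, and a solution $t$ with $E(t(x),t(y))$. After moving $t$ by an automorphism so that $t(y)=s(y)$, the two solutions together solve $\chi$, in either order. If $A$ is $\sim$, this contradicts the first case.

Finally, let $A$ be equality. By the cases already settled, we may choose $s$ and $t$ so that they violate all open atoms with the symbol $\sim$. They then have the same class pattern, and we can arrange $t(u)\sim s(u)$ in addition to $t(y)=s(y)$. Project $\chi$ to $(u_1,v_1,u_2,v_2)$ and restrict it to $C$. The resulting relation implies $u_1=v_1\vee u_2=v_2$, but neither disjunct. No binary injection preserves it, a contradiction.
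\end{proof}

A \emph{class step} adds an atom $x\sim y$ to a pp-formula $\psi$. A \emph{point step} adds an atom $x=y$ to a pp-formula $\psi$ that implies $x\sim y$. We consider only steps whose result is satisfiable. A \emph{side effect} of a step is an atom that is implied by the result, but does not follow in $B$ from the added atom and the atoms implied by $\psi$.

Side effects can occur even though $\Horn$ is excluded. The next lemma shows that they cannot feed back into each other.

\begin{lemma}\label{lem:steps}
\begin{enumerate}
\item[(1)] No class step has a side effect $u\sim v$.
\item[(2)] No point step has a side effect $u=v$.
\item[(3)] Either no class step has a side effect, or no point step has one.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) follows from Lemma~\ref{lem:pattern}.

(2) Suppose that adding $x=y$ to $\psi$ has the side effect $u=v$, and let $s$ be a least solution of $\psi$. Then $E(s(x),s(y))$, $s(u)\neq s(v)$, and $\{s(u),s(v)\}\neq\{s(x),s(y)\}$. After exchanging $u$ and $v$ if necessary, Proposition~\ref{prop:horn}(iii) applies, a contradiction.

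(3) Suppose that the point step adding $x=y$ to $\psi_1$ has the side effect $p\sim q$, and that the class step adding $p'\sim q'$ to $\psi_2$ has the side effect $u=v$. Take the two formulas on disjoint variables, and put
\[
\psi:=\psi_1\wedge\psi_2\wedge p\sim p'\wedge q\sim q'.
\]
Then $\psi\wedge x=y$ implies $u=v$. It is satisfiable, since solutions of $\psi_1\wedge x=y$ and of $\psi_2\wedge p'\sim q'$ can be aligned along one class.

A least solution of $\psi_1$ satisfies $E(x,y)$ and $N(p,q)$. A least solution of $\psi_2$ satisfies $N(p',q')$ and $u\neq v$. As the classes are infinite, we can move the second so that the two have disjoint images and together solve $\psi$. Proposition~\ref{prop:horn}(iii) again gives a contradiction.
\end{proof}

Let $R(\bar x)$ be a constraint of an instance, and let $\mathcal A$ be a set of atoms on the variables of the instance. Write $R[\mathcal A]$ for the conjunction of $R(\bar z)$, with distinct variables $\bar z$, and all atoms on $z_i,z_j$ whose counterparts on $x_i,x_j$ belong to $\mathcal A$. We say that the constraint \emph{yields} an atom on $x_i,x_j$ from $\mathcal A$ if $R[\mathcal A]$ implies its counterpart on $z_i,z_j$. Both this condition and the unsatisfiability of $R[\mathcal A]$ are monotone in $\mathcal A$ and depend on boundedly many atoms. They are therefore expressed by fixed existential positive formulas.

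\begin{proposition}\label{prop:omegaomega}
If $B=C_\omega^\omega$, then $\Gamma$ satisfies (T1).
\end{proposition}
\begin{proof}
We order the two kinds of atoms according to Lemma~\ref{lem:steps}(3). In Case~1, point steps have no side effects, and $\sim$ is the first kind. In Case~2, class steps have no side effects, and $=$ is the first kind.

Let $\mathcal A_1$ be the equivalence relation generated by the atoms of the first kind that the constraints yield from $\emptyset$. Let $\mathcal A_2$ be the equivalence relation generated by the atoms of the second kind that they yield from $\mathcal A_1$. We view both as sets of atoms, and put $\mathcal A:=\mathcal A_1\cup\mathcal A_2$. Reject if $R[\mathcal A]$ is unsatisfiable for some constraint. This is a symmetric query by Lemma~\ref{lem:datalog}. Every solution of the instance satisfies $\mathcal A$, so rejection is justified.

Suppose that we do not reject. In Case~1, each $R[\mathcal A_1]$ arises from $R(\bar z)$ by class steps. In Case~2 it arises by class steps and point steps. In both cases none of these steps has a side effect of the first kind. Hence every atom yielded from $\mathcal A_1$ belongs to $\mathcal A$.

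Each generating equality $x=y$ of $\mathcal A$ is yielded from $\mathcal A_1$, and then so is $x\sim y$. Thus the equalities in $\mathcal A$ refine its equivalences, and some assignment $s$ satisfies exactly the atoms in $\mathcal A$. Moreover, $R[\mathcal A]$ arises from $R[\mathcal A_1]$ by point steps in Case~1 and by class steps in Case~2. These have no side effects. A least solution of $R[\mathcal A]$ therefore satisfies the same atoms as $s(\bar x)$, and so $s(\bar x)\in R$ for every constraint.
\end{proof}

\subsection{Infinitely many classes of size two}
Let $B=C_\omega^2$. We treat the two possibilities from Theorem~\ref{thm:known}(3) in turn.

\begin{proposition}\label{prop:matching}
If $B=C_\omega^2$ and $\Gamma$ is as in Theorem~\ref{thm:known}(3)(b), then $\Gamma$ satisfies (T1).
\end{proposition}
\begin{proof}
We use the terminology of the previous subsection, but now the atoms are $x=y$ and $E(x,y)$. The assignment $f(s,t)$ satisfies an atom exactly when both $s$ and $t$ do. Hence every satisfiable pp-formula has a least solution.

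We claim that adding an atom $A(x,y)$ to $\psi$, with a satisfiable result, has no side effect $A'(u,v)$. Suppose otherwise, and let $s$ be a least solution of $\psi$. If two variables are equivalent under $s$, then $\psi$ implies one of the two atoms between them and contradicts the other. So $N(s(x),s(y))$ and $N(s(u),s(v))$. Furthermore, $s(u)$ and $s(v)$ do not both lie in the classes of $s(x)$ and $s(y)$. If they did, an atom between $u$ and $v$ would follow from $A(x,y)$ and the atoms implied by $\psi$, and this atom would have to be $A'(u,v)$. We may thus assume that $s(v)$ is equivalent to none of $s(x),s(y),s(u)$.

Take new variables $y',v'$, and let $Q$ be the set of values of $(x,y',u,v')$ in solutions of $\psi\wedge A(y',y)\wedge A'(v',v)$. Each atom defines a bijection of $V$ that preserves every class. So $x=y'$ is equivalent to $A(x,y)$, and $u=v'$ is equivalent to $A'(u,v)$. Proposition~\ref{prop:horn}(iv) applies to $Q$, and this contradiction proves the claim.

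Given an instance with variable set $W$, let $\mathcal A$ be the closure under symmetry and composition of the atoms $x=x$ and the atoms that the constraints yield from $\emptyset$. It is computed by undirected reachability on $W\times\{0,1\}$, where $x=y$ joins $(x,i)$ to $(y,i)$ and $E(x,y)$ joins $(x,i)$ to $(y,1-i)$. Reject if $\mathcal A$ contains some $E(x,x)$ or some $R[\mathcal A]$ is unsatisfiable. This is a symmetric query, and rejection is justified. If we do not reject, some assignment $s$ satisfies exactly the atoms in $\mathcal A$. By the claim, $s(\bar x)$ lies in the orbit of a least solution of $R[\mathcal A]$ for each constraint $R(\bar x)$. So $s$ is a solution.
\end{proof}

In the remaining case, the reduction to linear equations follows~\cite[Section~7.2]{BMPP}. Lemma~\ref{lem:pattern} replaces the iterative first phase of that algorithm.

\begin{proposition}\label{prop:affine}
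If $\Gamma$ is as in Theorem~\ref{thm:known}(3)(d), then it satisfies (T1) or (T3).
\end{proposition}
\begin{proof}
Identify $V$ with $\mathbb N\times\{0,1\}$, where the first entry gives the class. Call the second entry the \emph{bit}. For a relation $R$ of $\Gamma$, let $R^\pi$ be the set of bit vectors of the tuples in $R$ with class pattern $\pi$. It is invariant under flipping all bits in one block of $\pi$.

The class pattern of $h(r,s,t)$ is the intersection of those of $r,s,t$. On each of its blocks, the bits of $h(r,s,t)$ agree up to a flip with the sum of the bits of $r,s,t$. This has two consequences. First, $R^\pi$ is closed under $x+y+z$, so it is defined by linear equations modulo $2$. Second, if $t\in R$ has class pattern $\pi$, then $h(s,t,t)$ shows that $R^\pi$ contains the bit vector of every $s\in R$ whose class pattern contains $\pi$.

Given an instance $\Phi$, let $\sim_\Phi$ be the equivalence relation generated by the pairs $(x_i,x_j)$ such that $R(\bar x)$ is a constraint and $R(\bar z)$ implies $z_i\sim z_j$. For every constraint $R(\bar x)$, and every $\pi$ admissible for $R$ such that $x_i\sim_\Phi x_j$ for all $(i,j)\in\pi$, impose the Boolean constraint $R^\pi(\bar x)$. The bits of a solution of $\Phi$ satisfy these constraints, by Lemma~\ref{lem:pattern} and the second consequence above. Conversely, a Boolean solution becomes a solution of $\Phi$ when we put each block of $\sim_\Phi$ into its own class. This is a symmetric translation to systems of linear equations, so $\CSP(\Gamma)$ is in $\PL$.

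If every $R^\pi$ is defined by equations with at most two variables, these systems are solved by undirected reachability on literals, and (T1) holds. Otherwise take a non-empty $R^\pi$ that is not so defined. Among its valid equations that do not follow from the valid equations with at most two variables, choose one of minimal support $J$. No valid equation has a non-empty support properly contained in $J$, since the chosen equation would then be the sum of two valid equations of smaller support. Thus the chosen equation alone defines the projection of $R^\pi$ to $J$. By invariance under flips, $J$ meets each block in an even number of coordinates. In particular $|J|\geq4$.

The class pattern $\pi$ is pp-definable from $\sim$ and $N$. Impose it on $R$, project to $J$, and divide $J$ into pairs within blocks. In all but two of the pairs, identify the two variables and quantify them away. We obtain a pp-definable relation $Q(x,y,u,v)$ which requires $x\sim y$ and $u\sim v$, prescribes whether $x\sim u$, prescribes the sum of the four bits, and imposes nothing else. On the class $\{0\}\times\{0,1\}$, the formula
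\[
\exists u,v\,\big(Q(x,y,u,v)\wedge Q(z,w,u,v)\big)
\]
defines $x+y+z+w=0$. Using the two elements of this class as constants, we see that $\Gamma$ pp-constructs $\Lin$. So (T3) holds.
\end{proof}

\section{Summary}\label{sect:summary}

\subsection{Proof of the classification}

\begin{theorem}\label{thm:tame}
Let $\Gamma$ be a finite signature reduct of $B$ that does not pp-construct $\Horn$. Then $\Gamma$ is tame, and $\CSP(\Gamma)$ is first-order definable or $\LL$-hard.
\end{theorem}
\begin{proof}
Since $\Gamma$ does not pp-construct $K_3$, Theorem~\ref{thm:known} applies. Suppose first that $\Gamma$ has an endomorphism whose image $I$ is a clique or an independent set. Then $\Gamma$ is homomorphically equivalent to its restriction to $I$, which is preserved by all permutations of $I$. If this restriction has a non-injective endomorphism, then by iteration it has a constant one. In that case an instance is unsatisfiable exactly when it uses an empty relation, and both assertions hold. Otherwise $I$ is a single point, to which the same remark applies, or the restriction is a model-complete core in which $\neq$ is pp-definable. As every finite clique with at least three vertices pp-constructs $K_3$, the set $I$ then has two elements or is infinite. If it is infinite, the restriction is a standard reduct of the edgeless graph.

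If $\Gamma$ is as in Lemma~\ref{lem:switch}, then $(\Gamma,E,N)$ does not pp-construct $\Horn$. Every instance of $\CSP(\Gamma)$ is an instance of $\CSP(\Gamma,E,N)$, so by that lemma both assertions pass from $(\Gamma,E,N)$ to $\Gamma$.

We may therefore assume that $\Gamma$ is a two-element structure that pp-defines $\neq$, or a standard reduct of one of the graphs in Theorem~\ref{thm:known}(3). Tameness follows from Theorem~\ref{thm:boolean} and Propositions~\ref{prop:generic}, \ref{prop:two}, \ref{prop:omegaomega}, \ref{prop:matching}, and~\ref{prop:affine}.

For the second assertion, suppose that $\Gamma$ pp-defines without equality an equivalence relation $\theta$ on a set of tuples, as well as a non-empty binary relation $O$ on that set which is disjoint from $\theta$. Given an undirected graph with vertices $s,t$, impose $\theta$ on its edges and $O$ on $(s,t)$. The instance is satisfiable exactly when $s$ and $t$ are not connected, so $\CSP(\Gamma)$ is $\LL$-hard. Since irredundant relations need no equality in their definitions, we can make the following choices.
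\begin{itemize}
\item For the two-element structure, take $\theta:={\neq}\circ{\neq}$ and $O:={\neq}$.
\item For $C_n^s$ with $n,s\geq2$, take $\theta:=E\circ E$ and $O:=N$.
\item For the other graphs, if some non-empty relation of $\Gamma$ is not irredundant, then one of its projections is equality. Take this for $\theta$, and $O:=N$.
\item For a Henson graph or the random graph, if $\Same$ is pp-definable, take $\theta:=\Same$ and $O:=E\times N$.
\end{itemize}
In all remaining cases $\CSP(\Gamma)$ is first-order definable, by Propositions~\ref{prop:generic} and~\ref{prop:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:datalog}]
The conditions are necessary by Lemma~\ref{lem:datalog} and Theorem~\ref{thm:inexpr}. If $\Gamma$ pp-constructs neither $\Horn$ nor $\Lin$, then it satisfies (T1) or (T2) by Theorem~\ref{thm:tame}. If it pp-constructs neither $\Imp$ nor $\Lin$, then it does not pp-construct $\Horn$ either, and only (T1) is possible.
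\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:hard} gives the lower bounds in (1)--(4). The problem is always in $\NP$, since one can guess the equalities and edges among the variables. Outside case~(1) it is in $\PP$, by Theorem~\ref{thm:known}. In case~(3), $\Gamma$ is tame and $\CSP(\Gamma)$ is not in linear Datalog, so (T3) holds. In cases~(4) and~(5), Theorem~\ref{thm:datalog} gives membership in $\NL$ and in $\LL$, respectively. The alternative in (5) is the second assertion of Theorem~\ref{thm:tame}.
\end{proof}

\subsection{Discussion}
It remains to determine which cases occur over which graph.

\begin{proof}[Proof of Corollary~\ref{cor:table}]
Consider first the two-element structures in the proof of Theorem~\ref{thm:tame}. A formula defining $\neq$ in such a structure defines in $\Gamma$ a non-empty bipartite graph invariant under $\Aut(B)$. So $E$ or $N$ is non-empty and bipartite, and $B$ is $C_\omega^2$ or $C_2^\omega$. The two-element structure is preserved by negation, has no constant endomorphism, and does not pp-construct $K_3$. By Post's classification~\cite{Pos41} it is preserved by $x+y+z$, and so it satisfies (T1) or (T3). Together with the propositions of Sections~\ref{sect:generic} and~\ref{sect:equiv} and with Theorem~\ref{thm:datalog}, this excludes cases (3) and (4) of Theorem~\ref{thm:main} wherever the table omits them.

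Over every $B$, the CSP of $(V;\neq)$ is first-order definable. The CSPs of
\[
(V;\ \neq,\ =),\qquad (V;\ \neq,\ x=y\to u=v),\qquad (V;\ \neq,\ x=y\vee y=z)
\]
are complete for $\LL$, $\PP$, and $\NP$, respectively; for the last two, use~\cite{BK08} and Proposition~\ref{prop:horn}.

Over a Henson graph or the random graph, the reduct $(V;\,E,\,N,\,E(x,y)\to E(u,v))$ pp-constructs $\Imp$. Its CSP is in $\NL$: propagate edges along the implications, and reject if this produces a loop, a pair constrained by $N$, or a forbidden clique.

Over the random graph, take $E$, $N$, and the set of injective tuples $(x_1,y_1,x_2,y_2,x_3,y_3)$ in which an even number of the pairs $(x_i,y_i)$ are edges. An instance is satisfiable exactly when no constraint repeats a variable and the associated linear system on pairs is solvable. Systems of equations with three distinct variables each are encoded using disjoint pairs, so this CSP is $\PL$-complete.

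Finally, the CSP of $(\{0,1\};\ \neq,\ x+y+z+w=0)$ is $\PL$-complete~\cite{ABISV}. It is also the CSP of a reduct of $C_2^\omega$, obtained by taking preimages of the two relations, and of a reduct of $C_\omega^2$, obtained by placing a copy of the structure on each class.
\end{proof}

\section{Outlook}\label{sect:outlook}

The CSPs of finite signature reducts of homogeneous graphs have the same six levels of complexity as Boolean CSPs. It is natural to ask for the corresponding classification over the random tournament and over homogeneous hypergraphs, where dichotomies between $\PP$ and $\NP$-completeness are available~\cite{MP24,MNP24}. Lemma~\ref{lem:same} uses that a pair of distinct vertices has only two possible types and that both are symmetric, so it would need a substitute for directed or edge-coloured graphs.

More generally, one can ask for which finitely bounded homogeneous structures the analogue of Theorem~\ref{thm:datalog} holds, with linear equations modulo all primes as obstructions. For the reducts of $(\mathbb Q;<)$, the results of~\cite{BR22} suggest that further obstructions may be needed.

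\end{document}
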